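# Concentration with Unit Constants for Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a finite-sample concentration inequality for sums of independent random variables whose right tails are bounded by $e^{-I}$ with $I$ concave. For centered summands with log-convex right tails, it states that
$$\mathbb P(S_m>x+u)\le 3\max\Big\{e^{-x^2/(2\operatorname{Var}S_m)},\ \sum_i\mathbb P(X_i>u)\Big\},\qquad x,u\ge0 .$$
The Gaussian term and the one-jump term both have their exact constants, and there is no free parameter. The level $x+u$ is optimal for every ratio $x/u$. The general result covers subexponential, subWeibull and polynomial tails and extends to martingales. We also obtain unit constants in the moment inequality of Hitczenko, Montgomery-Smith and Oleszkiewicz.

2020 Math Subject Classification: 60E15, 60F10, 60G42, 60G50

## I. Introduction

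A sum $S_m=X_1+\dots+X_m$ of centered heavy-tailed variables typically becomes large through a Gaussian fluctuation or through one large summand. Limit theorems give the exact cost of each mechanism [2], [12], [13]. Applications in statistics and learning need bounds for a given sample size, and the available bounds lose constants in at least one of the two costs.

Bakhshizadeh, Maleki and de la Peña [1] put this loss in a transparent form. For independent and identically distributed (iid) summands with $\mathbb P(X>t)\le e^{-I(t)}$, their Remark 3 gives
$$\mathbb P(S_m>t)\le \exp\Big(-\frac{t^2}{2m\,v(t,\beta)}\Big)+e^{-\beta cI(t)}+me^{-I(t)}. \tag{1}$$
Here $\beta\in(0,1]$ is free, $c\in[\frac12,1]$ depends on the other parameters, and $v(t,\beta)$ is an exponentially weighted truncated second moment. The first term is best as $\beta\to0$, when the weight disappears. The second has the right exponent only when $\beta c=1$.

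We ask whether this trade-off is necessary. **Can one inequality have the variance of $\beta=0$ and the tail of $\beta c=1$, for all sample sizes and all confidence levels?**

We show that it can when $I$ is concave. The upper quantile of the sum is at most the subGaussian quantile plus the union-bound quantile of the largest summand, each with coefficient one. This fails under the weaker assumption, used in [1, Lemma 3], that $I(t)/t$ is nonincreasing.

The closest earlier work on concave rates is that of Hitczenko, Montgomery-Smith and Oleszkiewicz [5], who determined the moments of symmetric sums up to universal constants; see also [6]. SubWeibull inequalities appear in [3] and [7]–[9], and polynomial tails are treated in [2] and [4]. For arbitrary iid summands, Hahn and Klass [10] showed that truncation determines the exponent up to a factor of two. Sharp Chernoff exponents under a tail envelope were recently found in [11], but these are useful only when exponential moments exist. To our knowledge, no earlier finite-sample inequality for concave rates has both constants exact. Section IV gives a detailed comparison.

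## II. Our main contributions

### A. Concentration

We first localize the definition used in [1].

**Definition 1.** Let $a\ge0$. A continuous nondecreasing function $I:[a,\infty)\to\mathbb R$ *captures the right tail of $X$ beyond $a$* if $\mathbb P(X>y)\le e^{-I(y)}$ for all $y\ge a$.

If $I_1,\dots,I_m$ are concave, then $\sum_i e^{-I_i}$ is log-convex by Hölder's inequality. This motivates the next definition.

**Definition 2.** A triple $(N,a,V)$ is *admissible* if $N:[a,\infty)\to(0,\infty)$ is continuous and log-convex, and
$$a^2N(a)+2\int_a^\infty yN(y)\,dy\le V<\infty. \tag{2}$$
For such a triple and $\delta\in(0,1)$, set
$$K=\log\frac1\delta,\qquad u_\delta=\min\{y\ge a:N(y)\le\delta\},$$
$$t_\delta=\sqrt{2VK}+u_\delta+\frac{aK}3,\qquad \eta=\delta\max\Big\{1,\frac{u_\delta^2}V\Big\}.$$

An admissible $N$ decreases strictly to zero. Throughout, $\mathcal E$ is a standard exponential variable and
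$$w(b)=\mathbb E(a+b\mathcal E)^2=a^2+2ab+2b^2 .$$

The following lemma replaces the estimates of $v(t,\beta)$ in [1]. With $b=b_0$, it says that the truncated summands satisfy Bernstein's bound with no inflation of the variance. The proof uses a crossing comparison with an exponential tail, a classical device in reliability theory [14].

**Lemma 1.** Let $(N,a,V)$ be admissible, let $u>a$, and put $W(b)=N(u)e^{(u-a)/b}w(b)$. The equation $W(b)=V$ has a smallest positive root $b_0$. Moreover, $b_0\le u/2$ and $W\ge V$ on $(0,b_0]$.

Let $\nu$ be a measure on $(-\infty,u]$ with $\int y^2d\nu\le V$ and $\nu((y,u])\le N(y)$ for $a\le y<u$. Then for $0<b\le b_0$ and $B=b+a/3$,
$$\int(e^{\lambda y}-1-\lambda y)\,d\nu\le\frac{W(b)\lambda^2}{2(1-B\lambda)},\qquad 0<\lambda<1/B. \tag{3}$$

*Proof.* For $y>a$ put $h(y)=-N'(y+)/N(y)\in(0,\infty)$. Log-convexity gives the first inequality below for all $z\ge a$. Inserting it in (2) gives the second:
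$$N(z)\ge N(y)e^{h(y)(y-z)},\qquad N(y)e^{h(y)(y-a)}\,w(1/h(y))\le V. \tag{4}$$
Thus $W(1/h(u))\le V$, while $W(0+)=\infty$. Hence $b_0$ exists, $b_0\le1/h(u)$, $W\ge V$ on $(0,b_0]$, and $W'(b_0)\le0$. Since
$$b^2W'(b)/W(b)=2b+a^3/w(b)-u,$$
we get $b_0\le u/2$.

Fix $b\le b_0$ and let $N^*(y)=N(u)e^{(u-y)/b}$ for $y\ge a$. Extend $N$ and $N^*$ to $[0,a]$ by their values at $a$. Then
$$2\int_0^\infty yN\,dy\le V\le W(b)=2\int_0^\infty yN^*\,dy .$$
By (4), $N\ge N^*$ on $[u,\infty)$. Therefore $\int_0^u y(N-N^*)\,dy\le0$.

The function $\log(N/N^*)$ is constant on $[0,a]$, convex on $[a,u]$, and zero at $u$. So there is $y_0\in[0,u]$ with $N\ge N^*$ on $[0,y_0)$ and $N\le N^*$ on $[y_0,u]$. For every nondecreasing $\phi\ge0$, it follows that
$$\int_0^u\phi(y)\,y(N-N^*)\,dy\le\phi(y_0)\int_0^u y(N-N^*)\,dy\le0 .$$
For $k\ge3$ take $\phi(y)=(ky^{k-2}-2a^{k-2})\mathbb 1\{y>a\}$. Since $y_+^k\le a^{k-2}y^2+\int_0^{y_+}z\phi(z)\,dz$,
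$$\int y_+^k\,d\nu\le a^{k-2}W(b)+\int_a^\infty\phi(y)\,yN^*(y)\,dy=N^*(a)\,\mathbb E(a+b\mathcal E)^k .$$

Let $d_k=\mathbb E(a+b\mathcal E)^k/k!=\sum_{j=0}^ka^jb^{k-j}/j!$. For $k\ge2$,
$$d_{k+1}=bd_k+\frac{a^{k+1}}{(k+1)!}\le Bd_k .$$
Also $N^*(a)d_2=W(b)/2$. Now (3) follows from $e^z-1-z\le z^2/2+\sum_{k\ge3}z_+^k/k!$. ∎

We can now state the main result.

**Theorem 1 (Independent summands).** Let $X_1,\dots,X_m$ be independent, with $\mathbb EX_i\le0$ and $\sum_i\mathbb EX_i^2\le V$. Suppose that a concave $I_i$ captures the right tail of $X_i$ beyond $a$, and that $N=\sum_ie^{-I_i}$ satisfies (2). Then for all $\delta\in(0,1)$,
$$\mathbb P\Big(S_m>\sqrt{2V\log\tfrac1\delta}+u_\delta+\frac a3\log\tfrac1\delta\Big)\le3\delta. \tag{5}$$
More generally, for all $\epsilon\ge0$,
$$\mathbb P\big(S_m>(1+\epsilon)t_\delta\big)\le(1+2\eta^\epsilon)\,\delta. \tag{6}$$

The proof is in Section V. Lemma 1 and Chernoff's bound suffice when $u_\delta/b_0\ge K$. This condition can fail in the one-jump range, where we use an additional convexity argument.

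**Remark 1.** One can take $a=0$ and let $V$ be the larger of $\sum_i\mathbb EX_i^2$ and $2\int_0^\infty yN\,dy$. Alternatively, for centered summands, one can keep $V=\operatorname{Var}S_m$ and increase $a$ until (2) holds. In the iid case this $a$ depends on neither $m$ nor $\delta$.

**Remark 2.** The theorem applies to every nondegenerate centered law with finite variance. Indeed, $e^{-I(y)}=\mathbb E[e^{2-2y/X};X>0]$ defines a concave capturing function, and $2\int_0^\infty ye^{-I(y)}dy=\frac{e^2}2\mathbb EX_+^2$.

**Remark 3.** The proof uses the tail bounds only on $[a,u_\delta]$. It uses the two moment assumptions only for $\min(X_i,u_\delta)$.

Independence can be removed without changing the level $t_\delta$.

**Theorem 2 (Martingales).** Let $(N,a,V)$ be admissible and let $(X_i)$ be adapted to $(\mathcal F_i)$. Suppose that, almost surely,
$$\mathbb E[X_i|\mathcal F_{i-1}]\le0,\qquad \sum_i\mathbb E[X_i^2|\mathcal F_{i-1}]\le V,\qquad \sum_i\mathbb P(X_i>y|\mathcal F_{i-1})\le N(y)\quad(y\ge a).$$
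Then for all $\delta\in(0,1)$ and $\epsilon\ge0$,
$$\mathbb P\Big(\max_{k\le m}S_k>(1+\epsilon)t_\delta\Big)\le(1+14\eta^\epsilon)\,\delta .$$
In particular, $\mathbb P(\max_kS_k>t_\delta)\le15\delta$.

### B. Applications of Theorem 1

**Corollary 1.** Let the $X_i$ be independent and centered, with finite variances. Suppose that each $\mathbb P(X_i>y)$ is positive and log-convex on $[0,\infty)$. Then for all $x,u\ge0$,
$$\mathbb P(S_m>x+u)\le3\max\Big\{e^{-x^2/(2\operatorname{Var}S_m)},\ \sum_i\mathbb P(X_i>u)\Big\}.$$

*Proof.* Take $a=0$, $I_i(y)=-\log\mathbb P(X_i>y)$ and $V=\operatorname{Var}S_m$. The left side of (2) equals $\sum_i\mathbb E(X_i)_+^2\le V$. Apply (5) with $\delta$ equal to the displayed maximum, if that is less than one. ∎

After centering, this covers Pareto variables with finite variance and Weibull or gamma variables with shape at most one. It also covers $|\mathcal N(0,1)|^\kappa$ for $\kappa\ge2$. Arbitrary positive weights are allowed.

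In the next two corollaries, the $X_i$ are iid copies of a centered variable $X$ with variance $\sigma^2\in(0,\infty)$.

**Corollary 2.** Suppose that $\mathbb P(X>y)\le\exp(-c_\alpha y^{1/\alpha})$ for $y\ge0$, where $\alpha\ge1$. Put $v=\max\{\sigma^2,\Gamma(2\alpha+1)c_\alpha^{-2\alpha}\}$. Then
$$\mathbb P\Big(S_m>\sqrt{2mv\log\tfrac1\delta}+\Big(\frac{\log(m/\delta)}{c_\alpha}\Big)^{\alpha}\Big)\le3\delta .$$

*Proof.* With $a=0$, the left side of (2) is $m\Gamma(2\alpha+1)c_\alpha^{-2\alpha}$. ∎

**Corollary 3.** Suppose that $\mathbb P(X>y)\le y^{-\gamma}$ for $y>0$, where $\gamma>2$. Put $a=\big(\frac{\gamma}{(\gamma-2)\sigma^2}\big)^{1/(\gamma-2)}$. Then
$$\mathbb P\Big(S_m>\sigma\sqrt{2m\log\tfrac1\delta}+\max\{a,(m/\delta)^{1/\gamma}\}+\frac a3\log\tfrac1\delta\Big)\le3\delta .$$

*Proof.* The left side of (2) is $m\gamma a^{2-\gamma}/(\gamma-2)=m\sigma^2$. ∎

Remark 3 also allows right tails with infinite variance, which are outside the scope of [1].

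**Corollary 4.** Let the $X_i$ be iid and centered, with $\sigma_-^2=\mathbb E[X^2;X\le0]<\infty$. Suppose that $\mathbb P(X>y)\le(1+y)^{-\gamma}$ for $y\ge0$, where $1<\gamma<2$. Then, with $K=\log(1/\delta)$,
$$\mathbb P\Big(S_m>\sigma_-\sqrt{2mK}+\Big(1+\sqrt{\tfrac{12\delta K}{2-\gamma}}\Big)(m/\delta)^{1/\gamma}\Big)\le3\delta .$$

*Proof.* Let $L=(m/\delta)^{1/\gamma}$. Replace $I(y)=\gamma\log(1+y)$ by its tangent line beyond $u_\delta=L-1$. Then
$$2\int_0^{u_\delta}yN\,dy\le\frac{2\delta L^2}{2-\gamma},\qquad 2\int_{u_\delta}^\infty yN\,dy\le4\delta L^2 .$$
By Remark 3, we may take $a=0$ and $V=m\sigma_-^2+6\delta L^2/(2-\gamma)$. ∎

### C. Large deviation and moments

Inequality (6) recovers the prefactor one that is familiar from big-jump limit theorems [2], [12].

**Corollary 5.** Let the $X_i$ be iid and centered, with finite variance. Let a concave $I(y)=o(y)$ capture their right tail beyond $a$, with $\int_a^\infty ye^{-I(y)}dy<\infty$. Suppose that $\gamma_m/\sqrt m\to\infty$ and $I(\gamma_m)-\log m=o(\gamma_m^2/m)$. Then for each $\epsilon>0$,
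$$\mathbb P(S_m>(1+\epsilon)\gamma_m)\le(1+o(1))\,me^{-I(\gamma_m)} .$$

*Proof.* Take $V$ proportional to $m$ and $\delta=me^{-I(\gamma_m)}$. Since $y^2e^{-I(y)}\to0$, both $\delta$ and $\eta$ tend to zero. Also $t_\delta\sim\gamma_m$. Apply (6) with $\epsilon/2$. ∎

Unit constants also hold for moments. Here the estimate is within a factor of two for every law in the class.

**Theorem 3 (Moments).** Let the $X_i$ be independent and symmetric, with $\mathbb P(|X_i|>y)$ positive and log-convex on $[0,\infty)$. For $p\ge4$ and a standard normal $G$, put
$$A_2=\|G\|_p\|S_m\|_2,\qquad A_p=\Big(\sum_i\mathbb E|X_i|^p\Big)^{1/p}.$$
If $A_p<\infty$, then
$$\max\{A_2,A_p\}\le\|S_m\|_p\le A_2+A_p .$$

The lower bound is standard. The contribution is the upper bound.

## III. Discussion of the sharpness of Theorem 1

We give three examples. In each, $r>0$ is fixed, $K$ is a large integer, and $\zeta$ is a Bernoulli variable with mean $p=rK/m$. We let $m\to\infty$ first and then $K\to\infty$.

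1) *The two terms must be added.* Let $X=\zeta\mathcal E-p$, with $\zeta$ and $\mathcal E$ independent. Corollary 1 applies with $N(y)=rKe^{-p-y}$. As $m\to\infty$,
$$x=\sqrt{2VK}\to2\sqrt r\,K,\qquad u_\delta\to K+\log(rK).$$
Moreover, $S_m+rK$ converges in law to a sum of $K$ iid compound Poisson variables with cumulant generating function $r\lambda/(1-\lambda)$.

Their Cramér rate function is $(\sqrt z-\sqrt r)^2$. It is convex, vanishes at $z=r$, and equals one at $z=r+2\sqrt r+1$. Hence, for $0<\theta\le1$,
$$\mathbb P\big(S_m>\theta(x+u_\delta)\big)\ge\delta^{\theta+o(1)},\qquad x/u_\delta\to2\sqrt r .$$
Now suppose that $F$ is continuous and homogeneous of degree one, and that $\mathbb P(S_m>F(x,u_\delta))\le C\delta$ holds throughout the class of Corollary 1. Since $r$ is arbitrary, $F(x,u)\ge x+u$ for all $x,u>0$.

2) *The coefficient $1/3$ is optimal.* Let $X=\zeta-p$, $a=1$, $V=rK$ and $N(y)=\delta e^{-y}$. Then $u_\delta=1$, and $S_m$ converges to a centered Poisson variable. Suppose that (5) held with $c'$ in place of $1/3$ and any absolute prefactor. With $H(z)=(1+z)\log(1+z)-z$, Cramér's theorem would give
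$$1\le rH\Big(\frac{\sqrt{2r}+c'}r\Big)=1+\Big(c'-\frac13\Big)\sqrt{\frac2r}+O\Big(\frac1r\Big).$$
Letting $r\to\infty$ forces $c'\ge1/3$.

3) *Monotonicity of $I(y)/y$ is not enough.* The same $X$ is captured beyond $a=0$ by $I(y)=\max\{1,y\}\log(1/p)$, and $I(y)/y$ is nonincreasing. Here $2\int yN\,dy\to rK$ and $u_\delta\to1$. Inequality (5) would thus give the previous bound with $c'=0$, which is false.

These statements concern the class as a whole. For a fixed Weibull law, in the window where $x$ and $u_\delta$ are comparable, the asymptotic results of [13] and [1, Corollary 4] give a smaller level. We also do not claim that the prefactors 3 and 15 are optimal.

## IV. Comparison of Theorem 1 with existing inequalities

### A. Corollaries 2 and 3 of Bakhshizadeh, Maleki and de la Peña [1]

For subWeibull tails, their explicit bound on $v(t,\beta)$ is at least
$$\sigma_-^2+\frac{\Gamma(2\alpha+1)}{((1-\beta)c_\alpha)^{2\alpha}},$$
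while the middle exponent of (1) is at most $\beta I(t)$. Our Corollary 2 has a variance no larger than this expression at $\beta=0$, together with the full rate $I$.

For polynomial tails, their bound on $v(t,\beta)$ stays bounded only when $\beta<1-2/\gamma$. For such $\beta$ and $t>1$, the middle term of (1) exceeds $t^{2-\gamma}$. Our Corollary 3 gives the order $mt^{-\gamma}$ in the one-jump range.

### B. Corollary 1.8 of Nagaev [2] and Corollary 4.2 of Rio [4]

For independent centered summands with total variance $V$ and $\gamma\ge2$, Nagaev's inequality is
$$\mathbb P(S_m\ge t)\le\Big(1+\frac2\gamma\Big)^\gamma t^{-\gamma}\sum_i\mathbb E(X_i)_+^\gamma+\exp\Big(-\frac{2t^2}{(\gamma+2)^2e^\gamma V}\Big).$$
Rio obtained the exact Gaussian constant. For martingales as in Theorem 2, with $N(y)=(C/y)^\gamma$ for all $y>0$ and $\gamma>2$, he proved
$$\mathbb P\Big(\max_kS_k>\sqrt{2VK}+\big(2+\max\{\tfrac43,\tfrac\gamma3\}\big)C\delta^{-1/\gamma}\Big)\le\delta .$$
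The coefficient of the jump term is at least $10/3$. Under the same hypotheses, Theorem 2 reduces it to $1+o(1)$ as $\delta\to0$ and keeps the Gaussian constant. Rio's bound has a smaller prefactor and no term $aK/3$, so it can be better in the Gaussian range.

### C. Theorem 4 of Adamczak [3] and later subWeibull bounds

Adamczak's inequality, which covers suprema of empirical processes, has the Gaussian term $\exp(-t^2/(2(1+\epsilon)V))$. Its second term contains an unspecified constant depending on $\epsilon$ and the tail exponent. Bong and Kuchibhotla [8, Theorem 2.4] give bounds that match up to a factor in the exponent depending on the tail exponent. For real sums, Theorem 1 requires neither loss.

### D. The moment inequality of Hitczenko, Montgomery-Smith and Oleszkiewicz [5]

Their theorem states that $\|S_m\|_p$ is comparable to $A_2+A_p$, with universal constants, for all $p\ge2$. Theorem 3 shows that the upper constant is one for $p\ge4$. The reduction to exponential and compound Poisson laws follows the extremal approach of [5] and Utev [16]; see also [17] and [18].

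## V. Proofs of our main results

### A. A common reduction

We work in the setting of Theorem 2, which contains that of Theorem 1. Write $u=u_\delta$, $t=t_\delta$ and $t'=(1+\epsilon)t$. Define
$$Y_i=\min(X_i,u),\qquad \bar Y_i=Y_i-\mathbb E[Y_i|\mathcal F_{i-1}]\ge Y_i,$$
$$M_k=\sum_{i\le k}\bar Y_i,\qquad M^*=\max_{0\le k\le m}M_k .$$
The union bound gives $\mathbb P(\max_iX_i>u)\le\delta$.

Let $\nu$ be the sum of the conditional laws of the $Y_i$. If $u>a$, it satisfies the hypotheses of Lemma 1 almost surely. We have
$$\mathbb E[e^{\lambda\bar Y_i}|\mathcal F_{i-1}]\le\exp\mathbb E[e^{\lambda Y_i}-1-\lambda Y_i|\mathcal F_{i-1}].$$
So if a constant $\Psi$ bounds the left side of (3), the usual exponential supermartingale [15] gives
$$\mathbb Ee^{\lambda M_m}\le e^\Psi,\qquad \mathbb P(M^*>z)\le e^{\Psi-\lambda z}. \tag{7}$$

For $W,s>0$ and $B\ge0$, the choice $\lambda=(B+\sqrt{W/(2s)})^{-1}$ satisfies
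$$\lambda\big(\sqrt{2Ws}+Bs\big)-\frac{W\lambda^2}{2(1-B\lambda)}=s. \tag{8}$$
We also use that $\lambda t-\Psi\ge s$ implies $\lambda t'-\Psi\ge(1+\epsilon)s$, because $\Psi\ge0$.

**Case 1: $u=a$, or $u>a$ and $u/b_0\ge K$.** If $u=a$, then $Y_i\le a$, so (3) holds with $W=V$ and $B=a/3$. Otherwise it holds with $W=V$ and $B=b_0+a/3$. In both situations $t\ge\sqrt{2VK}+BK$. By (7) and (8),
$$\mathbb P(\max_kS_k>t')\le\delta+\delta^{1+\epsilon}.$$
Since $\delta\le\eta$, both theorems hold in this case.

**Case 2: $u>a$ and $s_0:=u/b_0<K$.** We assume this from now on. Then $N(u)=\delta$ and $s_0\ge2$.

The continuous function $W(b)u/b$ is at least $VK$ at $b=u/K$ and is smaller than $VK$ at $b=b_0$. Choose $b\in[u/K,b_0]$ at which it equals $VK$. Put
$$s=u/b\in[s_0,K],\qquad W=W(b),\qquad \kappa=\frac Ks=\frac WV,\qquad \mu=\delta e^s=e^{-s(\kappa-1)}\le1 .$$

The function $q(z)=e^{-z}(1+z+z^2/2)$ decreases from $q(0)=1$, and
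$$W=2u^2\delta\,q(a/b)\frac{e^s}{s^2},\qquad V=2u^2\delta\,q(a/b_0)\frac{e^{s_0}}{s_0^2}.$$
The second identity gives $e^{-s_0}\le u^2\delta/V$. Dividing the two gives $\kappa\le(e^s/s^2)/(e^{s_0}/s_0^2)$. Since $e^s/s^2$ increases on $[2,\infty)$,
$$e^{-s}\le\eta,\qquad\text{and}\qquad \kappa\le e^2/4<2\ \text{ if } s\le4. \tag{9}$$

Rescale the variables so that $b=1$. This leaves $\delta$ and $\eta$ unchanged, and gives
$$u=s,\qquad V\le W=\mu e^{-a}w(1)\le2\mu .$$
Set
$$c=a+2,\qquad \lambda=\Big(1+\frac a3+\sqrt{\frac W{2s}}\Big)^{-1}\in\Big[\frac1c,\frac1{1+a/3}\Big].$$
Since $Ws=VK$ and $s\le K$, we have $t\ge\sqrt{2Ws}+(1+a/3)s$. Lemma 1, (7) and (8) now give
$$\mathbb Ee^{\lambda(M_m-t')}\le e^{-(1+\epsilon)s}\le\frac{\delta\eta^\epsilon}\mu,\qquad \mathbb P(M^*>t')\le\frac{\delta\eta^\epsilon}\mu. \tag{10}$$

It remains to remove the factor $1/\mu$. We first treat the summands below $c$. Let $Z_i=\min(Y_i,c)$ and
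$$f(z)=\frac{e^z-1-z}{z^2}=\int_0^1(1-\tau)e^{\tau z}d\tau .$$
The function $f$ is increasing, and $f(z+d)\le e^df(z)$ for $d\ge0$. The exponential supermartingale gives, for every $j$ and $\xi>0$,
$$\mathbb P\Big(\max_{k\ge j}\sum_{j<i\le k}Z_i>z\,\Big|\,\mathcal F_j\Big)\le\exp\big(V\xi^2f(\xi c)-\xi z\big). \tag{11}$$

**Lemma 2.** $\mathbb P(\max_k\sum_{i\le k}Z_i>t')\le\delta^{1+\epsilon}$.

*Proof.* Let $\rho=(1+a\kappa/3)^{-1}$ and $\xi=\rho\kappa$. Then $\xi(u+aK/3)=K$. By (11), it suffices to prove
$$V\xi f(\xi c)\le\sqrt{2VK}=\sqrt{2Ws}.$$
We have $\xi c=3(1-\rho)+2\rho\kappa\le2\kappa+1-\rho$ and $\rho e^{1-\rho}\le1$. Hence $V\xi f(\xi c)\le Wf(2\kappa)$. Since $W\le2\mu$ and $s\ge2$, it is enough to show that
$$e^{-s(\kappa-1)/2}f(2\kappa)\le\sqrt2 .$$

If $s\ge4$, the left side is at most $f(2)<1.1$.

If $s<4$, then $\kappa\in[1,2]$ by (9), and the left side is at most $e^{1-\kappa}f(2\kappa)$. This function of $\kappa$ is convex by the integral formula for $f$. It is therefore at most $\max\{f(2),f(4)/e\}<1.15$. ∎

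If $c\ge u$, then $Z_i=Y_i$, and both theorems follow from Lemma 2 and the union bound. So assume that $c<u$.

**Lemma 3.** Let $\ell(y)=N(c)+N'(c+)(y-c)$. Then $\ell(y)\le\mu e^{-\lambda y}$ for all $y\le c$, and $N(y)\le\mu e^{-\lambda y}$ for $c\le y\le u$.

*Proof.* Write $h=h(c)$, so that $\ell(y)=N(c)(1+h(c-y))$. We first show that $\ell(y)\le\mu e^{-y}$ for $y\le c$.

If $h\le1$, the first part of (4) gives $N(c)\le\delta e^{u-c}=\mu e^{-c}$. The claim follows from $1+h(c-y)\le e^{c-y}$.

If $h>1$, the second part of (4) and $w(1/h)\ge w(1)/h^2$ give $N(c)\le\mu e^{-a}h^2e^{-2h}$. Using $1+hz\le he^{z-1+1/h}$, we obtain
$$\ell(y)\le\mu e^{-y}\exp\big(3\log h+1-2h+1/h\big).$$
The last exponent vanishes at $h=1$ and has derivative $-(2h-1)(h-1)/h^2\le0$. This proves the claim.

In particular, $N(c)\le\mu e^{-c}$. Since $N(u)=\mu e^{-u}$, log-convexity gives $N(y)\le\mu e^{-y}$ on $[c,u]$. As $\lambda\le1$, the lemma follows for $y\ge0$. For $y<0$, use $\lambda\ge1/c$ to get
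$$\ell(y)\le\ell(0)(1+|y|/c)\le\mu e^{\lambda|y|}. \qquad ∎$$

### B. Proof of Theorem 1

Define $g_i=e^{-I_i}$ on $[c,u]$. Extend $g_i$ by a constant to the right of $u$, and by its right tangent at $c$ to the left of $c$. Each $g_i$ is convex and nonincreasing on $\mathbb R$.

Let $\pi(y)=\min\{u,\max\{c,y\}\}$. By construction and by Lemma 3, for all real $y$,
$$\mathbb P(X_i>\pi(y))\le g_i(y),\qquad \sum_ig_i(y)\le\delta+\mu e^{-\lambda y}. \tag{12}$$

Suppose that $S_m>t'$ and $\max_iX_i>c$. We claim that some $i$ satisfies
$$X_i>\pi\Big(t'-\sum_{j\ne i}\bar Y_j\Big).$$
This is clear if some $X_i>u$. Otherwise $X_j=Y_j\le\bar Y_j$ for all $j$, and any $i$ with $X_i>c$ works.

By independence, and then by Jensen's inequality in the centered variable $\bar Y_i$,
$$\mathbb P(S_m>t',\ \max_iX_i>c)\le\sum_i\mathbb Eg_i\Big(t'-\sum_{j\ne i}\bar Y_j\Big)\le\mathbb E\sum_ig_i(t'-M_m).$$
By (12) and (10), the right side is at most $\delta+\delta\eta^\epsilon$.

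On the event $\{\max_iX_i\le c\}$ we have $S_m=\sum_iZ_i$. By Lemma 2, this event contributes at most $\delta^{1+\epsilon}\le\delta\eta^\epsilon$. This proves (6). ∎

### C. Proof of Theorem 2

If $\mu\ge1/14$, the result follows from (10) and the union bound. Suppose that $\mu<1/14$, so that $V\le1/7$.

Let $\rho=(1+a/3)^{-1}$ and $\xi=3\rho/2$. Then $\xi c=3+\frac32(1-\rho)$, and
$$V\xi^2f(\xi c)\le\tfrac94V\rho^2e^{3(1-\rho)/2}f(3)\le\tfrac9{28}f(3)<0.6 .$$
By (11), the maximum appearing there is, conditionally on $\mathcal F_j$, stochastically dominated by $R=(0.6+\mathcal E)/\xi$. Take $R$ independent of $\mathcal F_m$. Since $\lambda\le\rho$, we have $\mathbb Ee^{\lambda R}\le3e^{0.4}$.

Next, stop $M$ when it first exceeds $z$. The remaining increment has conditional mean zero and conditional variance at most $V$. Cantelli's inequality gives
$$\mathbb P(M^*>z)\le(1+4V)\,\mathbb P(M_m+\tfrac12>z),\qquad z\in\mathbb R .$$
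Consequently $\mathbb Ee^{\lambda M^*}\le\frac{11}7e^{1/2}\,\mathbb Ee^{\lambda M_m}$.

Suppose now that $S_k>t'$ for some $k$, that $\max_iX_i\le u$, and that the event in Lemma 2 does not occur. Then there is a last index $j\le k$ with $Y_j>c$, and
$$\sum_{j<i\le k}Z_i>t'-M_{j-1}-Y_j .$$
Summing over $j$ and conditioning on $\mathcal F_j$, we bound the probability of this situation by
$$\sum_j\mathbb P\big(Y_j>\max\{c,t'-M_{j-1}-R\}\big)\le\mathbb E\,\nu\big((\max\{c,t'-M^*-R\},\infty)\big).$$
For the last inequality, condition the $j$th term on $\mathcal F_{j-1}$ and $R$, and then use $M_{j-1}\le M^*$.

The measure $\nu$ has no mass above $u$. So by Lemma 3 and (10), the right side is at most
$$\mu\,\mathbb Ee^{\lambda(M^*+R-t')}\le\tfrac{33}7e^{0.9}\,\delta\eta^\epsilon<12\,\delta\eta^\epsilon .$$
Adding $\delta$ from the union bound and $\delta^{1+\epsilon}$ from Lemma 2 completes the proof. ∎

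### D. Proof of Theorem 3

For $z\in\mathbb R$ and $y>0$, let $\varphi(y)=\frac12(|z+y|^p+|z-y|^p)$. The derivative of $\varphi''(y)$ with respect to $y^{p-2}$ is a positive constant times
$$(1+r)^{p-3}+\operatorname{sgn}(1-r)|1-r|^{p-3},\qquad r=|z|/y .$$
This is positive and nondecreasing in $r$. So $\varphi''(y)$ is an increasing concave function of $y^{p-2}$. The same then holds for $\varphi'(y)/y=\int_0^1\varphi''(\tau y)\,d\tau$.

*Lower bound.* The inequality $\varphi(y)\ge|z|^p+y^p$ gives $\|S_m\|_p\ge A_p$ by induction.

Let $G_i$ be centered normal with the variance of $X_i$. The logarithm of $\mathbb P(|X_i|>y)/\mathbb P(|G_i|>y)$ is convex and is nonpositive at zero. Hence the difference of these tails changes sign once, from negative to positive. It integrates to zero against $y\,dy$. Since $\varphi'(y)/y$ increases, $\mathbb E|z+X_i|^p\ge\mathbb E|z+G_i|^p$. Replacing the summands one at a time gives $\|S_m\|_p\ge A_2$.

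*Upper bound.* Let $\nu_0$ be the sum of the laws of the $X_i$, and let $N_0(y)=\nu_0(\{z:|z|>y\})$. Choose $\mu,b>0$ such that
$$2\mu b^2=\|S_m\|_2^2,\qquad \mu b^p\,\mathbb E\mathcal E^p=A_p^p .$$
Let $\nu_1$ be the symmetric measure with two-sided tail $N_1(y)=\mu e^{-y/b}$. For $\tau\in[0,1]$, let $T_\tau$ be compound Poisson with intensity $(1-\tau)\nu_0+\tau\nu_1$.

Utev's comparison theorem ([16]; see [17, Theorem A]) states that $\mathbb EF(S_m)\le\mathbb EF(T_0)$ for independent centered summands whenever $F\in C^2$ and both $F$ and $F''$ are convex. Thus $\|S_m\|_p\le\|T_0\|_p$.

The difference $N_1-N_0$ integrates to zero against both $y\,dy$ and $y^{p-1}dy$. Unless it vanishes identically, it must therefore change sign at least twice. By log-convexity of $N_0$, it is then positive exactly on an interval $(y_1,y_2)$ with $0<y_1<y_2<\infty$.

Subtract from $\varphi'(y)/y$ the affine function of $y^{p-2}$ that agrees with it at $y_1$ and $y_2$. By concavity, the result is nonnegative on $(y_1,y_2)$ and nonpositive elsewhere. Hence $\int\varphi'(N_1-N_0)\,dy\ge0$ for every $z$. Termwise differentiation of the Poisson series now gives
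$$\frac d{d\tau}\mathbb E|T_\tau|^p=\int\big(\mathbb E|T_\tau+y|^p-\mathbb E|T_\tau|^p\big)(\nu_1-\nu_0)(dy)\ge0 .$$
So $\|S_m\|_p\le\|T_1\|_p$.

A standard Laplace variable has the law of $\sqrt{2\mathcal E}\,G$. Thus $T_1$ has the law of $b\sqrt{2\Gamma_P}\,G$. Here $P$ is Poisson with mean $\mu$, $\Gamma_n$ is a sum of $n$ standard exponentials, and all ingredients are independent. From $\Gamma_P\le\Gamma_{P+1}$ and $\mathbb P(P=n)\le\mu\,\mathbb P(P=n-1)$ for $n\ge1$, we get
$$\mathbb E\Gamma_P^{p/2}\le\min\{1,\mu\}\,\mathbb E\Gamma_{P+1}^{p/2}.$$

Finally, $2\Gamma_{P+1}$ is noncentral chi-square with two degrees of freedom and noncentrality $2\mu$. By the triangle inequality in the plane, its square root is stochastically dominated by $\sqrt{2\mu}+\sqrt{2\mathcal E}$. Therefore
$$\|T_1\|_p\le\min\{1,\mu\}^{1/p}\big(b\sqrt{2\mu}\,\|G\|_p+b\|\mathcal E\|_p\big)\le A_2+A_p . \qquad ∎$$

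## VI. Conclusion

For concave rate functions, the trade-off in [1] between the variance and the tail rate can be removed. Adding the Gaussian level to the one-jump level gives a bound that holds at every sample size, extends to martingales, and has the optimal form over the class. The best prefactors in Theorems 1 and 2 remain open. So does the existence of a version for suprema of empirical processes.
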